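# A fourth-moment proof of strong uniform convergence of the conditional quantile estimator for censored dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the strong uniform convergence rate of Liang and de Uña-Álvarez (2011) for kernel estimators of a conditional distribution function and its quantiles under independent right censoring. The data are stationary and α-mixing with $\alpha(k)=O(k^{-\gamma})$, $\gamma>3$. Under their conditions on the kernel and on the marginal model, and for $h_n\to0$, $nh_n^2\to\infty$, we obtain the rate $\max\{(nh_n^2)^{-1/2},h_n^2\}$ on compact sets. This contains their result, which requires $\gamma>5$ and has an additional iterated logarithm. The proof uses a fourth moment bound and a dyadic decomposition, and needs no exponential inequality or law of the iterated logarithm. We also show that the variance in their asymptotic normality theorem is incorrect, and prove a corrected version under an added smoothness condition on the covariate density.

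**Keywords** Strong uniform convergence · Censored data · α-mixing sequence · Conditional quantile estimator · Fourth moment inequality

## 1 Introduction

Censoring and dependence often occur together. Two examples are repeated failure times recorded on one patient (Kang and Koehler 1997) and environmental series with detection limits (Shumway et al. 1988).

To describe such data, let $\zeta_i=(X_i,T_i,C_i)$, $i\ge1$, be a stationary sequence with generic element $(X,T,C)$. The covariate $X$ is real. The lifetime $T\ge0$ and the censoring time $C\ge0$ have continuous distribution functions (df) $F$ and $G$, and $C$ is independent of $(X,T)$. We observe $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=I(T_i\le C_i)$. Writing $\bar L=1-L$ for any df $L$, the df $H$ of $Y$ satisfies $\bar H=\bar F\bar G$. The Kaplan–Meier estimator of $G$ is given by
$$\bar G_n(t)=\prod_{i:\,Y_{(i)}\le t}\Big(1-\frac{1-\delta_{(i)}}{n-i+1}\Big),$$
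where the pairs $(Y_{(i)},\delta_{(i)})$ are arranged by increasing $Y$, with ties in any order. Its asymptotic theory is treated by Breslow and Crowley (1974) for independent data and by Cai (1998, 2001) under mixing.

The targets are the conditional df $F(t|x)$ of $T$ given $X=x$ and its quantile $\xi_p(x)=\inf\{t:F(t|x)\ge p\}$, $0<p<1$. For independent censored data, kernel estimators were studied by Dabrowska (1992) and Ould-Saïd (2006). Lecoutre and Ould-Saïd (1995) considered a conditional df estimator under strong mixing. Liang and de Uña-Álvarez (2011), hereafter LU, extended Ould-Saïd's uniform convergence theorem to α-mixing data.

The proof in LU combines a bandwidth-dependent covering with four imported results: the variance and Bernstein-type inequalities of Liebscher (1996, 2001), and the iterated logarithm bounds of Cai and Roussas (1992) and Cai (2001). Guessoum and Ould-Saïd (2008) follow a similar plan for censored regression, with a Fuk–Nagaev inequality. One could instead integrate by parts, as in Nadaraya (1965), and quote a strong approximation for the multivariate empirical process (Dhompongsa 1984). The difficulty would then lie in the quoted theorem.

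In this paper we prove the uniform convergence theorem of LU directly from the definition of mixing. The starting observation is that
$$r_n:=\max\{(nh_n^2)^{-1/2},\,h_n^2\}\ \ge\ n^{-1/3}\tag{1}$$
for every bandwidth, because $r_n^3\ge(nh_n^2)^{-1}h_n^2$. Hence a sharp bound on the global empirical process is unnecessary. It suffices to have an error of order $n^{-1/2}$ on covariate intervals of probability $n^{-1/10}$, and to add up these errors for longer intervals. On such short intervals a fourth moment gains a power of $n$, which absorbs all logarithmic losses. The resulting estimate, Lemma 3, involves no bandwidth. It controls the numerator, the denominator and the Kaplan–Meier weights of the estimator.

The individual devices are classical. The fourth moment computation follows Doukhan and Portal (1983); see also Rio (2017, Chap. 2). The dyadic decomposition is that of Rademacher and Menshov. It is applied to mixing empirical processes by Rio (2017, Chap. 7), and to local empirical processes by Alvarez and Pinto (2023), who assume geometric mixing and use a Bernstein inequality. We also use Nadaraya's integration by parts, and take logarithms of the product-limit estimator as Breslow and Crowley do. Our contribution is to combine these at a scale where fourth moments suffice.

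The mixing coefficient $\alpha(m)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $k\ge1$, $A\in\sigma(\zeta_i,i\le k)$ and $B\in\sigma(\zeta_i,i\ge k+m)$. **Throughout the paper,**
$$\alpha(m)=O(m^{-\gamma})\quad\text{for some }\gamma>3,\qquad\text{and}\qquad\theta:=1-3/\gamma>0.$$

Section 2 states the results and Section 3 proves them. The four lemmas needed are stated and proved in the Appendix.

As in LU, $(X,T)$ has a density $f_1$, the density of $X$ is $l$, and $F_1(x,t)=\int_0^tf_1(x,s)\,ds=l(x)F(t|x)$. The set $\Omega\subset\{l>0\}$ is compact. The letter $c$ denotes positive constants that may vary between occurrences.

## 2 Estimators and main results

Fix $\tau>0$ with $H(\tau)<1$. For a kernel $K$ and a bandwidth $h_n>0$, put $K_i(x)=K((x-X_i)/h_n)$ and
$$F_{1n}(x,t)=\frac1{nh_n}\sum_{i=1}^n\frac{\delta_iI(Y_i\le t)}{\bar G_n(Y_i)}K_i(x),\qquad l_n(x)=\frac1{nh_n}\sum_{i=1}^nK_i(x).$$
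The estimators of Ould-Saïd (2006) are
$$F_n(t|x)=\frac{F_{1n}(x,t)}{l_n(x)},\qquad \xi_{pn}(x)=\inf\{t:F_n(t|x)\ge p\},$$
with $0/0=0$. The kernel may take negative values, so $F_n(\cdot|x)$ need not be monotone.

### 2.1 Strong uniform convergence

We use the following assumptions.

- (A1) $K$ is Lipschitz and compactly supported, with $\int K(s)ds=1$ and $\int sK(s)ds=0$.
- (A2) $h_n\to0$ and $nh_n^2\to\infty$.
- (A3) $\partial^2F_1(x,t)/\partial x^2$ exists and is bounded on $R\times(0,\tau]$.
- (A4) $l''$ exists and is bounded, and $\inf_\Omega l>0$.
- (A5) For every $\epsilon>0$ there is $\beta>0$ such that any function $\eta$ with $\sup_\Omega|\eta(x)-\xi_p(x)|\ge\epsilon$ satisfies $\sup_\Omega|F(\eta(x)|x)-p|\ge\beta$.
- (A6) $f(t|x)=\partial F(t|x)/\partial t$ exists and $f(t|x)\ge\gamma_1>0$ on $\Omega\times(0,\tau]$.

*Remark 1* Conditions (A1) and (A3)–(A6) follow from conditions (A2) and (A4)–(A7) of LU. Our (A2) is weaker than their (A3).

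**Theorem 1** *Let $\alpha(k)=O(k^{-\gamma})$ with $\gamma>3$, and let (A1)–(A4) hold. Then*
$$\sup_{x\in\Omega}\sup_{0<t\le\tau}|F_n(t|x)-F(t|x)|=O\big(\max\{(nh_n^2)^{-1/2},h_n^2\}\big)\quad a.s.$$

**Theorem 2** *In the setting of Theorem 1, let $p<F(\tau|x)$ for all $x\in\Omega$. Under (A5), $\sup_\Omega|\xi_{pn}(x)-\xi_p(x)|\to0$ a.s. Under (A6),*
$$\sup_{x\in\Omega}|\xi_{pn}(x)-\xi_p(x)|=O\big(\max\{(nh_n^2)^{-1/2},h_n^2\}\big)\quad a.s.$$

*Remark 2* (a) These statements contain Theorems 1 and 2 of LU, where the rate is $\max\{(\ln\ln n/(nh_n^2))^{1/2},h_n^2\}$. LU also require $\gamma>5$, a bound on the joint densities of $(X_1,X_{j+1})$, $h_n=O(\ln\ln n/\ln n)$, and $n^{\gamma-5}h_n^{2\gamma+2}(\ln n)^{-2}(\ln\ln n)^{-\gamma}\to\infty$. None of these is needed here.

(b) We do not claim that $r_n$ is optimal. Nor do we reprove the auxiliary Kaplan–Meier rates in Lemma 6 of LU; the cruder rate $n^{-2/5}$ is enough for all our results.

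### 2.2 Asymptotic normality

The uniform results do not depend on this subsection. Theorem 3 of LU asserts asymptotic normality of $\xi_{pn}(x)$, but it is false as printed (see Remark 3). We therefore prove a corrected statement. Fix $x$ and a neighborhood $U$ of $x$, and assume the following.

- (B1) The pairs $(X_1,X_{j+1})$ have densities that are bounded on $U\times U$, uniformly in $j\ge1$.
- (B2) $K$ is bounded and compactly supported, with $\int K(s)ds=1$ and $\int sK(s)ds=0$.
- (B3) $nh_n^5\to0$, and there are positive integers $q=q_n=o(\sqrt{nh_n})$ with $(n/h_n)^{1/2}\alpha(q)\to0$.
- (B4) $f_1$ is continuous and positive at $(x,\xi_p(x))$.
- (B5) $\partial^2F_1(u,t)/\partial u^2$ is bounded on $U\times(0,\tau]$, and $l''$ is bounded on $U$.

**Theorem 3** *Let $\alpha(k)=O(k^{-\gamma})$ with $\gamma>3$, $l(x)>0$ and $p<F(\tau|x)$. Under (B1)–(B5),*
$$\sqrt{nh_n}\,(\xi_{pn}(x)-\xi_p(x))\xrightarrow{\mathcal D}N\Big(0,\frac{\Delta^2}{f_1^2(x,\xi_p(x))}\Big),$$
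*where*
$$\Delta^2=\int K^2(s)ds\,\Big\{\int_0^{\xi_p(x)}\frac{f_1(x,t)}{\bar G(t)}\,dt-p^2l(x)\Big\}.$$

*Remark 3* (a) The variance in LU lacks the term $-p^2l(x)$. For a counterexample, take iid data with $X,T,C$ independent and uniform on $[0,1]$, $[0,1]$ and $[2,3]$. Let $x=1/2$, $p<\tau<1$, $K=\frac12I_{[-1,1]}$ and $h_n=n^{-1/4}$. All their hypotheses hold and nothing is censored. Thus $\xi_{pn}(x)$ is the sample quantile of asymptotically $2nh_n$ independent uniform variables, and the limiting variance is $p(1-p)/2$. Their formula gives $p/2$. The term is lost in their Step 3, where $l(x)/l_n(x)$ is replaced by $1$ although it multiplies a quantity of order $\sqrt{nh_n}$.

(b) The condition on $l''$ is not in their Theorem 3. We add it to control the bias of $l_n$. The conditions on $q$ and on $F_1$ are stated in the form in which their proof uses them.

## 3 Proof of main results

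Write $h=h_n$, and let $K$ vanish outside $[-\rho,\rho]$. Define the bounded weights $W_i$, and the numerator with known $G$, by
$$W_i=\frac{\delta_iI(Y_i\le\tau)}{\bar G(Y_i)},\qquad\tilde F_{1n}(x,t)=\frac1{nh}\sum_{i=1}^nW_iI(Y_i\le t)K_i(x).$$
For $t\le\tau$, independence of $C$ and $(X,T)$ gives $E[W_1I(Y_1\le t)\,|\,X_1,T_1]=I(T_1\le t)$. Taylor's formula then yields
$$E\tilde F_{1n}(x,t)=\int K(s)F_1(x-hs,t)\,ds=F_1(x,t)+O(h^2),\qquad El_n(x)=l(x)+O(h^2).\tag{2}$$
This holds uniformly in $t\le\tau$, both on $\Omega$ under the assumptions of Theorem 1 and at the point $x$ under those of Theorem 3. Also, by Lemma 4, almost surely and uniformly in $x$,
$$\sup_{t\le\tau}|F_{1n}(x,t)-\tilde F_{1n}(x,t)|\le O(n^{-2/5})\,\frac1{nh}\sum_{i=1}^n|K_i(x)|.\tag{3}$$

*Proof of Theorem 1* Since $K$ is Lipschitz and vanishes outside $[-\rho,\rho]$,
$$K_i(x)=\int_{-\rho}^{\rho}K'(s)\,I(x-\rho h\le X_i\le x-sh)\,ds.$$
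The density $l$ is continuous, so these intervals have probability $O(h)$ uniformly in $x\in\Omega$. Let $w\ge0$ be bounded, and let $\nu_n$ be as in Lemma 3. By that lemma and (1), almost surely,
$$\begin{aligned}
\frac1{nh}\sum_{i=1}^n\big\{w(\zeta_i)I(Y_i\le t)K_i(x)&-E[w(\zeta_i)I(Y_i\le t)K_i(x)]\big\}\\
&=\frac1h\int_{-\rho}^\rho K'(s)\,\nu_n([x-\rho h,x-sh],t)\,ds\\
&=O\big((nh^2)^{-1/2}+n^{-2/5}\big)=O(r_n),
\end{aligned}\tag{4}$$
uniformly in $x\in\Omega$ and $t\in[0,\infty]$.

Apply (4) with $w=1$, $t=\infty$, and then with $w(\zeta_i)=W_i$. Together with (2), this gives $l_n-l=O(r_n)$ and $\tilde F_{1n}-F_1=O(r_n)$ uniformly.

Formula (4) also holds for the Lipschitz function $|K|$. Since $r_n\to0$, the average in (3) is therefore uniformly $O(1)$, and so $F_{1n}-F_1=O(r_n)$. The theorem follows from $\inf_\Omega l>0$ and
$$F_n(t|x)-F(t|x)=\frac{F_{1n}(x,t)-F_1(x,t)-F(t|x)\{l_n(x)-l(x)\}}{l_n(x)}.\qquad\square$$

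*Proof of Theorem 2* Let $e_n$ be the supremum in Theorem 1. The function $F(\tau|\cdot)=F_1(\cdot,\tau)/l$ is continuous, so its minimum on $\Omega$ exceeds $p$. Hence, almost surely for large $n$, we have $0<\xi_{pn}(x)\le\tau$ for all $x\in\Omega$.

The step function $F_n(\cdot|x)$ is at least $p$ at $\xi_{pn}(x)$, and is less than $p$ to the left of that point. Continuity of $F(\cdot|x)$ gives
$$\sup_{x\in\Omega}|F(\xi_{pn}(x)|x)-p|\le e_n.$$
Under (A5) this proves the first assertion. Under (A6), since $F(\xi_p(x)|x)=p$, the mean value theorem gives $\sup_\Omega|\xi_{pn}-\xi_p|\le e_n/\gamma_1$. $\square$

*Proof of Theorem 3* Put $\xi=\xi_p(x)\in(0,\tau)$, $a_n=(nh)^{-1/2}$ and $R_n(t)=\tilde F_{1n}(x,t)-p\,l_n(x)$. By (B3), $a_n\to0$ and $h^2+n^{-2/5}=o(a_n)$.

Suppose that $\eta_i=g_n(\zeta_i)$ is bounded by a fixed constant and vanishes when $|X_i-x|>\rho h$. By (B1) and Lemma 1, $|\mathrm{Cov}(\eta_1,\eta_{1+r})|\le c\min(h^2,r^{-\gamma})$ for $r\ge1$. These bounds sum to $O(h^{2-2/\gamma})$. Thus, uniformly over such $g_n$ and finite index sets $J$,
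$$\mathrm{Var}\Big(\sum_{i\in J}\eta_i\Big)=|J|\,\{E\eta_1^2+O(h^{1+\theta})\}.\tag{5}$$
In particular, $l_n(x)\to l(x)$ in probability.

*Step 1. We show that $R_n(\xi)/a_n\to N(0,\Delta^2)$ in distribution.* We have $R_n(\xi)/a_n=a_n\sum_{i\le n}\eta_i$ with $\eta_i=K_i(x)\{W_iI(Y_i\le\xi)-p\}$. Its mean tends to zero by (2). Moreover, $E\eta_1^2=h\int K^2(s)\psi(x-hs)ds$, where
$$\psi(u)=\int_0^\xi\frac{f_1(u,t)}{\bar G(t)}dt-2pF_1(u,\xi)+p^2l(u).$$
Integration by parts in $t$ and (B5) show that $\psi$ is continuous at $x$. Hence $E\eta_1^2/h\to\Delta^2$.

We now use Bernstein's blocks, as LU do. Let $\epsilon_n=\max\{qa_n,\,na_n\alpha(q)\}\to0$ and $m=\lceil\sqrt{\epsilon_n}/a_n\rceil$. Then $q/m$, $ma_n$ and $n\alpha(q)/m$ all tend to zero. Take $\lfloor n/(m+q)\rfloor$ blocks of $m$ consecutive indices, separated by gaps of length $q$. The remaining $o(n)$ indices contribute a negligible centered sum, by (5).

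Apply Lemma 1 to real and imaginary parts, one block at a time (the argument of Volkonskii and Rozanov 1959). This shows that making the blocks independent changes the characteristic function of their sum by at most $16n\alpha(q)/m\to0$. The centered block sums, multiplied by $a_n$, are bounded by $cma_n\to0$. By (5), their variances add up to $\Delta^2+o(1)$. Lindeberg's theorem completes the step.

*Step 2. With $D_n(t)=R_n(t)-R_n(\xi)$ and $\mu_n(t)=ED_n(t)$, we show that*
$$\sup_{0\le t\le\tau}\frac{|D_n(t)-\mu_n(t)|}{a_n+|t-\xi|}\xrightarrow{P}0.\tag{6}$$
This step does not use the two integral conditions on $K$. Treating $K^+$ and $K^-$ separately, we may assume $K\ge0$. Then $D_n$ is nondecreasing, and $\mu_n$ is continuous and nondecreasing. For large $n$ we have $|\mu_n(t)|\le c|t-\xi|$, because $f_1$ is bounded near $(x,\xi)$ and $F_1\le l$. The summands of $D_n(t)$ are bounded and of constant sign, so (5) gives
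$$\mathrm{Var}\,D_n(t)\le ca_n^2(|\mu_n(t)|+h^\theta).$$

Fix $\epsilon\in(0,1)$. Partition $[0,\tau]$ by points $t_j$, with $t_0=\xi$, so that $\mu_n$ increases by $\epsilon a_n$ on each subinterval (by at most $\epsilon a_n$ on the two extreme ones). With constants depending on $\epsilon$,
$$\sum_j\frac{\mathrm{Var}\,D_n(t_j)}{(a_n+|\mu_n(t_j)|)^2}\le c\sum_{|j|\le c/a_n}\Big\{\frac{a_n}{1+|j|}+\frac{h^\theta}{(1+|j|)^2}\Big\}\to0.$$
By Chebyshev's inequality, with probability tending to one, $|D_n-\mu_n|\le\epsilon(a_n+|\mu_n|)$ at every $t_j$. Monotonicity extends this to $[0,\tau]$ with $3\epsilon$ in place of $\epsilon$, which proves (6).

*Step 3. We invert.* Let $t^*=\xi-R_n(\xi)/f_1(x,\xi)$. By Step 1 and (B4), $t^*-\xi=O_P(a_n)$ and
$$F_1(x,t^*)-F_1(x,\xi)=-R_n(\xi)+o_P(a_n).$$
The average in (3) has bounded expectation. Thus (2), (3) and (6) give, uniformly on $[0,\tau]$,
$$F_{1n}(x,t)-p\,l_n(x)=F_1(x,t)-F_1(x,t^*)+o_P(1)\,(a_n+|t-t^*|).\tag{7}$$

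The function $F_1(x,\cdot)$ is nondecreasing, and $f_1(x,\cdot)$ is bounded away from zero near $\xi$. So, with probability tending to one,
$$\frac{F_1(x,t)-F_1(x,t^*)}{t-t^*}\ge c\quad\text{for all }t\in[0,\tau],\ t\ne t^*.$$
For each $\epsilon>0$, it follows that with probability tending to one the left side of (7) is negative on $[0,t^*-\epsilon a_n]$ and positive at $t^*+\epsilon a_n$. Since $P(l_n(x)>0)\to1$, we obtain $\xi_{pn}(x)=t^*+o_P(a_n)$. The theorem now follows from Step 1. $\square$

## Appendix

We prove here the lemmas used in Sect. 3. They require only the standing assumptions of Sect. 1 and $H(\tau)<1$.

**Lemma 1** (Ibragimov 1962) *Let $V$ be measurable with respect to $\sigma(\zeta_i,i\le k)$ and $V'$ with respect to $\sigma(\zeta_i,i\ge k+r)$, where $r\ge1$. If both take values in $[-1,1]$, then $|\mathrm{Cov}(V,V')|\le4\alpha(r)$.*

*Proof* The covariance equals $\int_{-1}^1\int_{-1}^1\mathrm{Cov}(I(V>s),I(V'>t))\,ds\,dt$. $\square$

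**Lemma 2** *Let $0\le g\le1$, $Eg(\zeta_1)\le v\le1$ and $Z_i=g(\zeta_i)-Eg(\zeta_i)$. Then, with $c$ depending only on the mixing coefficients,*
$$E(Z_1+\dots+Z_m)^4\le c\,v^\theta(m^2v+m).$$

*Proof* We have $|Z_i|\le1$ and $E|Z_i|\le2v$. Consider two nonempty products of the $Z_i$, where every index of the second exceeds every index of the first by at least $r\ge0$. Their covariance is at most $4v$ in absolute value. By Lemma 1, it is therefore at most
$$b_r:=c\min\{v,(r+1)^{-\gamma}\}.$$

Given $i_1\le i_2\le i_3\le i_4$, cut the product $Z_{i_1}Z_{i_2}Z_{i_3}Z_{i_4}$ at the largest gap $r$ between consecutive indices. The product of the two expectations vanishes unless the cut is in the middle. Hence
$$|EZ_{i_1}Z_{i_2}Z_{i_3}Z_{i_4}|\le b_r+b_{i_2-i_1}b_{i_4-i_3}.$$
At most $3m(r+1)^2$ such quadruples have largest gap $r$, so
$$E(Z_1+\dots+Z_m)^4\le24\Big\{3m\sum_{r\ge0}(r+1)^2b_r+\Big(m\sum_{r\ge0}b_r\Big)^2\Big\}.$$
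Splitting the series at $r+1=v^{-1/\gamma}$ bounds them by $cv^{1-3/\gamma}$ and $cv^{1-1/\gamma}$, respectively. Finally, $v^{2-2/\gamma}\le v^{1+\theta}$. $\square$

**Lemma 3** *Let $w\ge0$ be bounded and measurable. For an interval $A\subset R$ and $t\in[0,\infty]$, put*
$$\nu_n(A,t)=\frac1n\sum_{i=1}^n\big\{w(\zeta_i)I(X_i\in A,Y_i\le t)-E[w(\zeta_i)I(X_i\in A,Y_i\le t)]\big\}.$$
*Then, almost surely and uniformly in $A$ and $t$,*
$$\nu_n(A,t)=O\big(n^{-1/2}+n^{-2/5}P(X\in A)\big).$$

*Proof* Assume $w\le1$. For $k\ge1$ let $M=2^{5k}$ and $N=M^2$. Cut $R$ into $M$ consecutive intervals of $X$-probability $1/M$, and cut $[0,\infty)$ into $M$ consecutive intervals of $Y$-probability $1/M$. Call these intervals *cells*. A *dyadic block* of indices, or of cells, consists of those numbered $j2^s+1,\dots,(j+1)2^s$ for some integers $j,s\ge0$.

A *box* is a product $B=J\times A\times A'$ of dyadic blocks of indices in $\{1,\dots,N\}$, of $X$-cells and of $Y$-cells, subject to $P(X\in A)\le2^{-k}$. Put
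$$S(B)=\sum_{i\in J}\big\{w(\zeta_i)I(X_i\in A,Y_i\in A')-E[w(\zeta_i)I(X_i\in A,Y_i\in A')]\big\}.$$

*Step 1. All boxes have small sums.* Lemma 2, applied with $v=P(X\in A,Y\in A')\le2^{-k}$, gives
$$ES(B)^4\le c\,2^{-k\theta}\,|J|\,\{NP(X\in A,Y\in A')+1\}.$$
Sum this over the boxes with three given block sizes. The numbers $|J|$ add up to $N$. The sets $A\times A'$ are disjoint and there are at most $M^2=N$ of them, so the terms in braces add up to at most $2N$. There are $O(k^3)$ choices of block sizes. Since $N^2=M^4$, Markov's inequality gives
$$P\Big(\max_B|S(B)|>\frac M{k^3}\Big)\le\frac{k^{12}}{M^4}\sum_BES(B)^4\le c\,k^{15}\,2^{-k\theta}.$$
This is summable. By the Borel–Cantelli lemma, almost surely for all large $k$, every box satisfies $|S(B)|\le M/k^3$.

*Step 2. We add up the boxes.* Given a large $n$, choose $k$ with $2^{10(k-1)}<n\le2^{10k}=N$. Suppose first that $A$ and $[0,t]$ are replaced by unions of consecutive cells.

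Any run of consecutive indices or cells is the disjoint union of its maximal dyadic blocks, and there are at most two of each size. Thus $\{1,\dots,n\}$ and the $Y$-interval each split into $O(k)$ blocks. After subdividing the blocks that are too long, $A$ splits into $O(k+2^kP(X\in A))$ blocks of probability at most $2^{-k}$. Step 1 now gives
$$n|\nu_n(A,t)|\le cM\{1+2^kP(X\in A)\}.\tag{8}$$

A general rectangle $A\times[0,t]$ lies between two rectangles of the kind just treated (the inner one possibly empty). Their sides differ by at most two $X$-cells and one $Y$-cell, so their probabilities differ by at most $3/M$. Because $0\le w\le1$, this sandwiching adds at most $3n/M\le3M$ to the bound. It also increases $2^kP(X\in A)$ by at most $2$. Hence (8) holds for all $A$ and $t$. Since $M\le32n^{1/2}$ and $2^k\le2n^{1/10}$, the lemma follows. $\square$

**Lemma 4** *Almost surely, $\sup_{0\le t\le\tau}|\bar G(t)/\bar G_n(t)-1|=O(n^{-2/5})$.*

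*Proof* Let $H_n$ be the empirical df of $Y_1,\dots,Y_n$. Lemma 3 with $w=1$ and $A=R$ gives $\sup|H_n-H|=O(n^{-2/5})$ a.s. Even when there are ties,
$$H_n(Y_{(i)}-)\le i/n\le H_n(Y_{(i)}).$$
As $H$ is continuous, $(n-i)/n=\bar H(Y_{(i)})+O(n^{-2/5})$ uniformly in $i$. When $Y_{(i)}\le\tau$ we have $\bar H(Y_{(i)})\ge\bar H(\tau)>0$. So, uniformly in $t\le\tau$,
$$-\ln\bar G_n(t)=\sum_{i:\,Y_{(i)}\le t}(1-\delta_{(i)})\ln\Big(1+\frac1{n-i}\Big)=\frac1n\sum_{i=1}^n\frac{(1-\delta_i)I(Y_i\le t)}{\bar H(Y_i)}+O(n^{-2/5}).$$
The last average has expectation $\int_0^t\bar F\,dG/\bar H=-\ln\bar G(t)$. Apply Lemma 3 with $A=R$ and $w(\zeta_i)=(1-\delta_i)I(Y_i\le\tau)/\bar H(Y_i)$. It shows that the average is uniformly within $O(n^{-2/5})$ of its expectation. Exponentiating completes the proof. $\square$
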